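# Non-vanishing, non-exploding gradients and exact analog memory in sparse ReLU networks without fine-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Schmidt et al. (2021) keep the Jacobians of a piecewise-linear recurrent neural network bounded above and below by building a manifold attractor into it. This needs self-connections equal to 1, and a relative error $\delta$ in them limits the guarantee to order $1/\delta$ steps. We show that the tuning can be removed. We consider autonomous, noise-free networks in which each nonzero weight and bias has its own time-independent relative error, while absent connections stay absent. We construct a network of $O(d)$ units that tolerates all such errors up to a small absolute constant. On a fixed open set of initial states its orbits are bounded, and it stores $d$ real numbers exactly and forever. For almost every such state, $2d$ singular values of its Jacobians stay between two positive constants over all time lags. Errors by any prescribed factor can be tolerated if the network is enlarged and the initial states may depend on the errors. A variant reproduces a given continuous vector field on a cube, to a given accuracy, at arbitrarily slow speed, with size and tolerance independent of the speed. In contrast, in a network of fixed size, fixed points and cycles of bounded period can only guarantee time constants of order $1/\delta$. Our constants are far from practical.

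## 1 Introduction

A recurrent neural network (RNN) that models a slow process must carry information across many steps. If it is trained by gradient descent, it must carry derivatives across them as well. These derivatives are long matrix products, which tend to vanish or explode (Bengio et al., 1994).

Schmidt et al. (2021) address this for piecewise-linear RNNs (PLRNNs). Their regularizer pushes the self-connections of some units to 1, and the other recurrent inputs and the biases of these units to 0. Their Theorem 2 assumes that these values are attained and that the remaining units converge to a contracting cycle. It concludes that
$$0<\rho_{low}\le\left\|\frac{\partial z_T}{\partial z_t}\right\|\le\rho_{up}<\infty\qquad\text{for all }T>t. \tag{1}$$
Slow time scales are obtained by detuning this configuration slightly.

The zeros and the ones in this prescription differ in kind. A zero is realized exactly by leaving a connection out, whereas a one has to be tuned. If a memory unit has self-connection $1+\delta$, the Jacobian contains the entry $(1+\delta)^{T-t}$, and (1) fails after about $\delta^{-1}\log\rho_{up}$ steps. This is the fine-tuning problem of line attractors (Seung, 1996). How far can the horizon $1/\delta$ be improved if we may choose which connections exist, but cannot set any of their strengths exactly?

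Here we show that the horizon can be made infinite. For one wiring diagram, (1) and exact analog memory hold for *every* choice of strengths in a small box, on almost every orbit from an open set (Theorem 2). Arbitrarily slow dynamics also need no additional precision (Theorem 3). These results concern static errors in noise-free, autonomous networks.

The mechanism cannot be a manifold of fixed points, since (1) is incompatible with a periodic activation pattern at almost every overall gain (Theorem 1). Our network instead turns the error in its gain into a shift in the frequency of an internal oscillation.

## 2 Related work

*Long-range dependency problems in RNNs.* Linear memory cells (Hochreiter & Schmidhuber, 1997), unitary recurrences (Arjovsky et al., 2016) and the memory units of Schmidt et al. (2021) all preserve gradients through an exact unit gain. Mikhaeil et al. (2022) weaken the stability assumption behind (1), but keep the memory units. For quasi-periodic attractors they obtain subexponential bounds, which still allow gradients to vanish or diverge.

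Closest in spirit to our work is that of Park et al. (2023), who propose periodic and quasi-periodic attractors as robust carriers of learning signals. They work in continuous time, where the phase of a limit cycle is automatically neutral. In discrete time there is no such automatic direction. An oscillation may lock into a stable cycle, as is well documented for piecewise-linear maps (Simpson, 2024), and its gradients then vanish.

*The fine-tuning problem.* Bistable elements make an integrator robust by discretizing its content (Koulakov et al., 2002). Negative-derivative feedback slows its drift (Lim & Goldman, 2013). Ságodi et al. (2024) show that a perturbed continuous attractor survives as a slow manifold, with a memory error bound that grows linearly in time. Can & Krishnamurthy (2021) obtain robust memory manifolds from gates that set time derivatives to zero; in discrete time, this again builds in a unit self-connection. We know of no earlier discrete-time ReLU network with bounded orbits that satisfies (1) under independent errors in all its nonzero parameters.

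*Sources of the construction.* Analog circuit designers defeat mismatch by passing signals through the same components (van de Plassche, 1976; Li et al., 1984) and by measuring them against a replica signal. We use both ideas. Our schedule for matrix products is of systolic type (Kung, 1982). Our oscillation is modeled on the piecewise-linear circle maps of Boshernitzan (1993), which amount to multiplication by a constant modulo powers of another constant. Such maps are exceptional, because their two break points must lie on one orbit (cf. Herman, 1979). The main task below is to make the wiring enforce this coincidence.

## 3 Model formulation and theoretical analysis

### 3.1 Basic model formulation

We use the PLRNN without inputs or noise,
$$z_{t+1}=F_\theta(z_t)=Az_t+W\phi(z_t)+h,\qquad z_t\in\mathbb R^M. \tag{2}$$
Here $A$ is diagonal, $W$ is off-diagonal, $\phi=\max(0,\cdot)$ and $\theta=(A,W,h)$. The *activation pattern* $D_t$ is the diagonal 0/1 matrix marking the strictly positive entries of $z_t$. As in Schmidt et al. (2021), the Jacobians are
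$$J(T,t)=(A+WD_{T-1})\cdots(A+WD_t).$$
We write $\sigma_1\ge\sigma_2\ge\cdots$ for singular values.

For nominal parameters $\theta^*$, let $\mathcal B_\delta(\theta^*)$ consist of all $\theta$ obtained by multiplying each entry of $\theta^*$ by its own factor in $[1-\delta,1+\delta]$. No two parameters are tied together, and zeros remain zero.

### 3.2 Sharing approach

The construction has three ingredients.

First, we let several values circulate, one behind the other, through the same connections. Each value is then exposed to the same errors. A mistuned network can thereby evaluate a circuit with exactly shared weights, up to a single unknown gain (Lemma 1).

Second, we store information in the ratios between the entries of a vector. A common gain does not affect ratios.

Third, we keep the size of this vector bounded above and below. Three cells $y_0,y_1,y_2\in\mathbb R^{d+1}$, indexed modulo 3, obey the entrywise rule
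$$y_k'=\gamma\,\big[\min(y_k,\ell)+\phi(\kappa y_{k-1}-\ell-g_k)\big]. \tag{3}$$
Here $\gamma\approx\frac12$, $\kappa\approx25$, $\ell\approx60$, and $g_k\ge0$ is a gate controlled by cell $k+1$. The vector decays by the factor $\gamma$ at each step. Before it becomes too small, it is copied into the next cell with gain $\kappa$.

The delicate point is the change from copying to holding. If $y_k=\kappa y_{k-1}$ and $g_k=0$, the kinks of the two terms in (3) cancel, whatever the value of $\ell$. Weight sharing makes this cancellation exact.

### 3.3 Theoretical analysis

We begin with an elementary limit on what fixed points and cycles can do. It uses only the mistunings $\theta_\lambda=(\lambda A,\lambda W,h)$ with $\lambda\in[1-\delta,1+\delta]$, where $0<\delta<1$.

**Theorem 1.** *Consider any PLRNN with $M$ units.*

*(a) For all but countably many $\lambda$, no orbit of $\theta_\lambda$ with an eventually periodic activation pattern satisfies (1).*

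*(b) Suppose that for every $\lambda$ the network $\theta_\lambda$ has a cycle of some period $k\le p$ with a time constant of at least $\tau$. By this we mean that the Jacobian over one period has an eigenvalue of modulus in $[e^{-k/\tau},e^{k/\tau}]$. Then $\tau\le M2^{Mp+1}/\delta$.*

*Proof.* See Suppl. sect. 6.1.1. $\square$

Our main result shows that these limits disappear once aperiodic patterns are allowed.

**Theorem 2.** *There are constants $M_0,p\in\mathbb N$, $\delta_0,C,\rho_{low},\rho_{up}>0$ and $\zeta\in(0,1)$ with the following property. For every $d\ge1$ there are a PLRNN $\theta^*$ with $M_0d$ units and $A=0$, and a nonempty open set $U$ of states, such that for every $\delta\le\delta_0$ and every $\theta\in\mathcal B_\delta(\theta^*)$:*

*(a) Every orbit starting in $U$ satisfies $\|z_t\|_\infty\le C$ for all $t$.*

*(b) For Lebesgue-almost every $z_0\in U$ and all $T>t\ge0$,*
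$$\rho_{low}\le\sigma_{2d}(J(T,t))\le\sigma_1(J(T,t))\le\rho_{up},\qquad \sigma_{2d+1}(J(T,t))\le C\zeta^{T-t}.$$

*(c) There is a locally Lipschitz readout $Q_\theta$ with values in $\mathbb R^d$ such that, for every $z_0\in U$, the value $Q_\theta(z_{np})$ is the same for all $n\ge5$. Every value in $[1.1,1.9]^d$ occurs. The nominal readout, which does not use the errors, satisfies*
$$\|Q_{\theta^*}(z_{np})-Q_\theta(z_{np})\|_\infty\le C\delta\qquad\text{for all }n\ge5.$$

*Proof.* See Suppl. sects. 6.1.2–6.1.4. $\square$

Part (b) gives the picture that tuned memory units give: some directions persist and the others fade. Since $A=0$, the network is also an ordinary ReLU RNN.

The tolerance $\delta_0$ is very small. It can be made as large as desired if part of the initial state is used to select among redundant connections.

**Corollary 2.1.** *For every $R>1$ and $d\ge1$ there is a PLRNN with $O_R(d)$ units with the following property. If each parameter is multiplied by its own arbitrary factor in $[1/R,R]$, then (a), (b) and the exact storage in (c) hold on a nonempty open set of initial states. This set depends on the factors. The constants depend only on $R$.*

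*Proof.* See Suppl. sect. 6.1.5. $\square$

No single network works for all $R$, because small enough factors give $\|A\|+\|W\|<1$.

## 4 Dynamical systems with different time scales

A slow process has the form $q_{n+1}=q_n+\varepsilon f(q_n)$ with $\varepsilon\ll1$. In a detuned manifold attractor the first term is carried by self-connections. A relative error $\delta$ in them changes the effective vector field $f$ by order $\delta/\varepsilon$. The precision required therefore grows with the separation of time scales.

Our network carries the first term exactly, so only the second is subject to error.

**Theorem 3.** *Let $f:[1,2]^d\to\mathbb R^d$ be continuous and let $\eta>0$. There are $\delta,\varepsilon_0>0$, a period $p$, an open set $U$, and PLRNNs $\theta^*(\varepsilon)$, $0<\varepsilon\le\varepsilon_0$, with common wiring and uniformly bounded parameters, such that the following holds.*

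*For every such $\varepsilon$ and every $\theta\in\mathcal B_\delta(\theta^*(\varepsilon))$ there is a locally Lipschitz readout $Q_\theta$. For every $z_0\in U$, the values $q_n=Q_\theta(z_{np})$ satisfy*
$$\|q_{n+1}-q_n-\varepsilon f(q_n)\|_\infty\le\eta\varepsilon$$
*for all $n\ge5$ such that $q_5,\dots,q_n\in[1.1,1.9]^d$. During this time the states are bounded independently of $\varepsilon$. By the choice of $z_0\in U$, the value $q_5$ can be placed within $\eta$ of any point of $[1.1,1.9]^d$.*

*Proof.* See Suppl. sect. 6.1.6. $\square$

For example, take $d=1$ and $f(q)=1.5-q$. One wiring diagram, built to one tolerance, then approximates a leaky integrator with time constant $p/\varepsilon$, however large this is.

## 5 Conclusions

The two-sided gradient bound (1) does not require any nonzero parameter to have an exact value, or any two parameters to be equal. Absent connections are enough. The same is true of exact analog memory and of arbitrarily large separations of time scales.

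These are existence results. The constants $M_0$, $p$, $1/\delta_0$ and $\rho_{up}/\rho_{low}$ are very large, and we make no claim that training would find such networks. The readout is a ratio rather than a linear map. We do not treat state noise, errors that vary in time, or spurious connections. It remains open how small a network with the properties in Theorem 2 can be, and whether the initial states in Corollary 2.1 can be made independent of the errors.

## 6 Appendix

### 6.1 Supplementary text

#### 6.1.1 Proof of Theorem 1

For a word of $k$ activation patterns, let $\Pi$ be the corresponding product of matrices $A+WD$. For $\theta_\lambda$, the Jacobian along this word is $\lambda^k\Pi$.

(a) If the word repeats forever, (1) bounds the powers of $\lambda^k\Pi$ above and away from zero. So this matrix has spectral radius 1. That allows at most one $\lambda$ for each of the countably many words.

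(b) There are at most $2^{Mp+1}$ words of length at most $p$, and each $\Pi$ has at most $M$ nonzero eigenvalues. For each eigenvalue, the stated condition confines $\log\lambda$ to an interval of length $2/\tau$. Together these intervals must cover an interval of length $\log\frac{1+\delta}{1-\delta}\ge2\delta$. $\square$

#### 6.1.2 Exact weight sharing from mistuned connections

A *program* is a finite acyclic circuit with $N$ nonnegative inputs, the constant input 1, and $N$ outputs. Each node applies $\phi$ to a weighted sum of its predecessors. Each edge is labelled by the number 1 or by a *symbol* $\omega_k$, $k\ge1$, with a nonzero nominal value $\omega_k^*$. A symbol may label many edges, and parallel edges are allowed.

Let $G_\omega$ be the map computed by the program. Let $G'_\omega$ be its chain-rule Jacobian, with $\phi'(0)=0$.

**Lemma 1.** *Fix a program and a bounded set $\mathcal K\subset(0,\infty)^N$. There are a PLRNN $\theta^*$ with $A=0$, a period $p$, $N$ distinguished units, a nonempty open set $\mathcal O$ of states of the other units, and constants $\delta_0,C>0$ with the following property.*

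*For each $\theta\in\mathcal B_\delta(\theta^*)$ with $\delta\le\delta_0$, there are a gain $\Lambda$, symbol values $\omega$, and a positive diagonal matrix $\Delta$ with*
$$|\Lambda-1|,\ \ |\omega_k/\omega_k^*-1|,\ \ \|\Delta-I\|\ \le\ C\delta.$$
*If $z_0=(\Delta x,o)$ with $x\in\mathcal K$, $G_\omega(x)>0$ and $o\in\mathcal O$, then $\|z_t\|_\infty\le C$ for $1\le t\le p$, and*
$$z_p=(\Delta\,\Lambda G_\omega(x),\,o')\ \text{ with }o'\in\mathcal O,\qquad D_pJ(p,0)=\begin{pmatrix}\Delta\,\Lambda G'_\omega(x)\,\Delta^{-1}&0\\0&0\end{pmatrix}. \tag{4}$$
*Each $\omega_k^*$ is the value of one weight of $\theta^*$. The other parameters, and $p,\mathcal O,\delta_0,C$, can be kept fixed as $\omega^*$ varies in a bounded set with fixed signs.*

*Proof.* The notation in this proof is local to it.

*Step 1: layers.* Copying a nonnegative value along an edge labelled 1 is exact. By inserting copies, we can arrange the program in $L$ layers of $n>N$ slots, each of the form
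$$x_j'=\phi\Big(\sum_{i=0}^{n-1}E_{ji}x_i\Big),\qquad E_{ji}\in\{0,\omega_0,\omega_1,\dots\},\quad\omega_0=1.$$
We can also make the positive entries of each row precede its negative entries. To do so, give each edge its own copy of its source, and list the copies for positive edges first.

Inputs and outputs occupy slots $0,\dots,N-1$. The constant enters the first layer in slot $n-1$. Unused slots hold 0. Put $p_0=2n^2+n+4$ and $p=Lp_0$.

*Step 2: a clock.* Take units $P_j,\bar P_j$, $j\in\mathbb Z/p$, with nominal updates
$$\bar P_j(t+1)=1-2\phi(P_j(t)),\qquad P_{j+2}(t+1)=1-2\phi(\bar P_j(t)).$$
Suppose that at time $t$, the unit $P_t$ is positive and the other $P_j$ are negative, while $\bar P_{t-1}$ is negative and the other $\bar P_j$ are positive. Suppose also that the positive values lie in $(0.9,1.1)$. For small $\delta$, the same holds at time $t+1$, and each positive unit then equals its own bias.

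We can therefore *switch off* any other unit at the times congruent to $t$ modulo $p$, by a connection of weight $-K$ from $P_{t-1}$. At other times this connection contributes exactly zero.

In Steps 3–5 we treat switching off as an instruction. The resulting dynamics do not involve $K$ and are uniformly bounded over one period. Hence one large $K$ makes every switched-off unit strictly negative.

*Step 3: two rings.* Take rings
$$X_0\to\cdots\to X_{n-1}\to X_0,\qquad Y_0\to\cdots\to Y_n\to Y_0.$$
Add a relay $X_0\to S_k\to Y_0$ for each $\omega_k$, $k\ge0$, a relay $Y_0\to H\to X_0$, and a source $B\to X_0$. The connection $S_k\to Y_0$ has nominal weight $\omega_k^*$, with $\omega_0^*=1$. All the other connections have nominal weight 1. Only $B$ has a bias, nominally 1. The units $S_k,H,B$ are switched off except at the times named below.

In the mistuned network, let $c_X,c_Y$ be the products of the weights around the rings. Let $d_k,c_H$ be the products along the relays. Let $\beta$ be the bias of $B$ times its outgoing weight. Define
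$$\mu=c_Y/c_X,\qquad\omega_k=d_k/d_0,\qquad g=(c_Xc_Y)^nd_0c_H.$$

*Step 4: one layer in $p_0$ steps.* We use a local time, and write $X_0(t)$ and $Y_0(t)$ for the rectified values. Suppose that
$$X_0(i)=s\mu^ix_i\qquad(0\le i<n) \tag{5}$$
for some $s>0$, and that at time $n-1$ only ring $X$ and the clock are active. The values circulate, so
$$X_0(i+an)=s\mu^ic_X^ax_i\qquad(1\le a\le2n-1). \tag{6}$$

For each entry $E_{ji}=\omega_k$, put
$$a=n+i-j,\qquad b=n+j-i,\qquad t_{ij}=i+an,$$
and leave $S_k$ on at time $t_{ij}+1$. The times $t_{ij}$ are distinct and lie in $[n,2n^2-1]$.

This term reaches $Y_0$ at time $t_{ij}+2$. After $b$ laps of ring $Y$, the time is
$$t_{ij}+2+b(n+1)=p_0-2+j,$$
and the term has become
$$s\mu^ic_X^ad_kc_Y^b\,x_i=s\,(c_Xc_Y)^nd_0\,\mu^jE_{ji}x_i.$$

Terms with different $j$ occupy different positions in ring $Y$. Terms with the same $j$ are added in order of increasing $i$, so the positive ones come first. Rectifying the partial sums therefore gives the same result as rectifying the total. Thus
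$$Y_0(p_0-2+j)=s(c_Xc_Y)^nd_0\,\mu^jx_j'.$$

Switch $X_0$ off at times $2n^2,\dots,2n^2+n-1$. This empties ring $X$. At times $p_0-1+j$, $0\le j<n$, leave $H$ on and switch $Y_1$ off. This empties ring $Y$ and gives
$$X_0(p_0+j)=sg\,\mu^jx_j'.$$
At time $p_0+n-1$ only ring $X$ and the clock are active. So (5) holds for the next layer, with $sg$ in place of $s$.

*Step 5: one period.* We identify time 0 of the lemma with local time $n-1$ of the first layer. Slot $i$ is then held by $X_{n-1-i}$. The distinguished units are those holding the slots $i<N$. All other non-clock units are switched off at this time. Let $\mathcal O$ be the set of states in which they are negative and the clock is as in Step 2.

Leave $B$ on at local time $2n-2$ of the first layer, so that $X_0(2n-1)=\beta$. With $s=\beta/(c_X\mu^{n-1})$, this gives (6) for the constant $x_{n-1}=1$.

Let $\Delta_{ii}$ be $s\mu^i$ times the product of the weights from $X_0$ to $X_{n-1-i}$. Then $z_0=(\Delta x,o)$ gives (6) for the other slots. Applying Step 4 to the $L$ layers proves the first half of (4), with $\Lambda=g^L$.

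The quantities $\Lambda$, $\omega_k/\omega_k^*$ and $\Delta_{ii}$ are fixed products and quotients of the error factors. Hence they are $1+O(\delta)$.

*Step 6: Jacobians.* Attach a tangent to each value. Let $\phi$ send $(z,\dot z)$ to itself if $z>0$, and to $(0,0)$ otherwise. Steps 1–5 used only these properties of $\phi$:

- it sends negative values to zero;
- it commutes with positive scalars;
- it fixes every sum of its own outputs;
- $\phi(\phi(x)-x')=\phi(x-x')$ whenever $x'$ is an output of $\phi$.

All four also hold for pairs. A positive clock unit feeds only units that are negative at the next step, so tangents of clock units have no effect. The same computation therefore proves the second half of (4). $\square$

#### 6.1.3 The memory program

The inputs are a reference $r$ and values $a_{k,i}$, where $k\in\mathbb Z/3$ and $0\le i\le d$. Put $y_{k,i}=a_{k,i}-r$. We call the vector $y_k$ *cell $k$*, and $s_k=y_{k,0}$ its *amplitude*.

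The positive symbols, with their nominal values, are
$$\kappa=25,\quad\alpha=13,\quad b=30,\quad c_0=10^6,\quad c_1=130+\tfrac12\cdot10^6,\quad K_1=10^6.$$
The negative symbols are
$$-w=-2,\quad-u=-\tfrac12,\quad-v=-1,\quad-K_2=-10^6,\quad-K_3=-\tfrac32\cdot10^6.$$

The program has the nodes
$$e=\phi(\alpha r+b),\qquad\Gamma_k=\phi(K_1a_{k+1,0}-K_2r-K_3),$$
and copies of the following block $\Psi(x,\tilde x,\Gamma)$:
$$\begin{aligned}
\xi_1&=\phi(x+\kappa r),&\xi_2&=\phi(r+\kappa\tilde x),\\
\xi_3&=\phi(\xi_1+e-we),&\xi_4&=\phi(\xi_1-w\xi_3),\\
\xi_5&=\phi(\xi_2-we-v\Gamma),&\xi_6&=\phi(c_0+\xi_4+\xi_5-w\xi_5),\\
\Psi&=\phi(c_1-u\xi_6).
\end{aligned}$$
Including the gain from Lemma 1, one *program step* is
$$a'_{k,i}=\Lambda\Psi(a_{k,i},a_{k-1,i},\Gamma_k),\qquad r'=\Lambda\Psi(r,r,0).$$

Let $\mathcal K$ be the set where $99<r<101$ and all $y_{k,i}\in[0,6000]$. Define
$$\gamma=\Lambda u(w-1),\qquad\ell=we-(1+\kappa)r,\qquad g_k=v\Gamma_k.$$

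**Lemma 2.** *If $\Lambda$ is close enough to 1 and the symbols are close enough to their nominal values, the following hold on $\mathcal K$.*

1. *$\gamma\in[0.49,0.51]$, $\kappa\in[24.9,25.1]$ and $\ell\in[59,61]$.*
2. *The cells obey (3) exactly, and all outputs are positive.*
3. *$r'\in(99,101)$ is an affine function of $r$ alone, with a slope $\chi$ satisfying $|\chi|\le\frac12$.*
4. *If $s_{k+1}\le1$, the argument of $\phi$ in $\Gamma_k$ is negative; we say gate $k$ is* open. *If $s_{k+1}\ge2$, the argument of $\phi$ in (3) is negative; we say gate $k$ is* shut.

*Proof.* Put $x=r+y$ and $\tilde x=r+\tilde y$. Then
$$\xi_1-we=y-\ell,\qquad\xi_2-we=\kappa\tilde y-\ell.$$
Nominally $e>1300$ and $\ell=60$, so $\xi_3=e+y-\ell>0$. Hence $\xi_1-w\xi_3=(w-1)(\ell-y)$, and
$$\xi_4=(w-1)\big(\ell-\min(y,\ell)\big),\qquad\xi_5=\phi(\kappa\tilde y-\ell-v\Gamma).$$

Since $\xi_5<2\cdot10^5$, the node $\xi_6$ is positive. The argument of the last node is nominally at least 100, so it is positive too. Therefore
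$$\Lambda\Psi=\Lambda(c_1-uc_0)+\gamma\big[\min(y,\ell)-\ell+\xi_5\big].$$
For the reference this reads $r'=\Lambda(c_1-uc_0)-\gamma\ell$. Subtracting gives (3).

Nominally $\gamma=\frac12$, $\ell\equiv60$ and $r'\equiv100$, and the argument in $\Gamma_k$ is $10^6(s_{k+1}-\frac32)$. The remaining claims follow by uniform continuity on bounded sets. $\square$

Let $V_k\subset\mathcal K$ be the open set defined by $99<r<101$ and
$$\begin{gathered}2.5<s_k<7,\qquad s_k<y_{k,i}<2s_k\quad(i\ge1),\\ 62<y_{k+1,i}<400,\qquad0.1<y_{k+2,i}<1\quad(i\ge0).\end{gathered}$$

**Lemma 3.** *Start in $V_k$, and put $y=y_k(0)$ and $s=s_k(0)$. Let $m$ be the least integer with $\gamma^{m-2}s\le1$. Then $m\in\{4,5\}$, the state stays in $\mathcal K$ for $m$ program steps, and*
$$y_k(n)=\gamma^ny,\quad y_{k+1}(n)=\kappa\gamma^ny\quad(1\le n\le m),\qquad y_{k+2}(m)=\kappa^2\gamma^my. \tag{7}$$
*The state at step $m$ lies in $V_{k+1}$. Moreover,*
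$$\gamma^ns>1.02\quad\Longrightarrow\quad y_{k+2}(n)=\gamma^ny_{k+2}(0). \tag{8}$$
*If no entry of $\kappa\gamma^ny$ equals $\ell(n)$ for $1\le n<m$, then (7) also holds for tangent vectors, whatever the initial tangents of the other cells and of $r$.*

We call these $m$ steps a *round*, and $y$ its *leading vector*.

*Proof.* By symmetry take $k=0$. From $2.5\gamma>1$ and $7\gamma^3<1$ we get $m\in\{4,5\}$. Also $\gamma<\gamma^{m-2}s\le1$. We treat the steps $n\to n+1$, $0\le n<m$, by induction.

*Cell 0.* Its entries are below $14<\ell$. Gate 0 is shut, because $s_1(0)>62$ and $s_1(n)>\kappa\gamma^2>5.9$ for $1\le n<m$. So cell 0 is multiplied by $\gamma$.

*Cell 2.* The entries of cell 1 are below 400. Hence those of cell 2 stay positive and below $0.51(61+25.1\cdot400)<5200$. If $\gamma^ns>1.02$, then $s_0>2$ at all earlier steps. Gate 2 was therefore shut at those steps, which gives (8).

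*Cell 1.* At $n=0$, gate 1 is open, and all entries of $y_1$ and $\kappa y_0$ exceed $62>\ell$. So $y_1(1)=\gamma\kappa y$.

For $n\ge1$, let $x$ be the common value of $y_{1,i}(n)$ and $\kappa y_{0,i}(n)$.

- If $x<\ell$, the second term of (3) vanishes whatever the gate does. The result is $\gamma x$.
- If $x\ge\ell$, then $\gamma^ns\ge59/(2\cdot25.1)>1.17$. By (8), $s_2(n)<1$, so gate 1 is open. The result is $\gamma[\ell+(x-\ell)]=\gamma x$.

*The last two steps.* At $n=m-2$ and $n=m-1$, gate 2 is open. The entries of $\kappa y_1(m-2)$ exceed $\kappa^2\gamma>303$. So those of $y_2(m-1)$ exceed $0.49(303-61)>118$. The entries of $\kappa y_1(m-1)$ exceed 148. Both bounds are above $\ell$, so $y_2(m)=\gamma\kappa y_1(m-1)$. This completes (7).

*The final state.* We have $\gamma^ms\in(0.117,0.261)$. Thus $s_1(m)\in(2.9,6.6)$, the entries of $y_2(m)$ lie in $(72,330)$, and those of $y_0(m)$ lie in $(0.117,0.53)$. The ratios in cell 1 are those of $y$. So the state is in $V_1$.

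*Tangents.* Unless $x=\ell$, every inequality that selected a linear branch in the derivation of (7) was strict. The tangent of cell 2 does not reach cell 0, whose gate is shut. It does not reach cell 1 either, because in each case the argument of $\Gamma_1$ or of $\xi_5$ is negative. Whenever the tangent of $\ell$ enters, it cancels between the two terms of (3). Hence tangents obey the same linear identities. $\square$

#### 6.1.4 Proof of Theorem 2

Apply Lemma 1 to the memory program, and shrink $\delta_0$ so that Lemma 2 applies. Choose an open set $U_0$ with closure in $V_0$, on which the ratio vector
$$q=(y_{0,1},\dots,y_{0,d})/s_0$$
ranges over $(1.05,1.95)^d$. Let $U$ be the product of $U_0$ with a bounded, nonempty open subset of $\mathcal O$. For small $\delta_0$, the set $\Delta^{-1}U_0$ lies in $V_0$, and its ratio vectors cover $[1.1,1.9]^d$.

We first argue for this network, with constants that may depend on $d$.

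(a) By Lemmas 1 and 3, each orbit from $U$ is an infinite sequence of rounds. It is therefore bounded.

(c) Let $Q_\theta$ apply $\Delta^{-1}$ to the distinguished units and then evaluate
$$\frac{\sum_k\phi(s_{k+1}-2)\,(y_{k,1},\dots,y_{k,d})}{\max\big(\frac12,\ \sum_k\phi(s_{k+1}-2)\,s_k\big)}. \tag{9}$$

By (7), every round after the first begins with all three cells proportional to the initial leading vector. Consider such a round, starting in $V_k$. Cells $k$ and $k+1$ remain proportional to this vector throughout. Cell $k+2$ has positive weight in (9) only if $s_k>2$, and then it is proportional too, by (8).

The term of cell $k$ in the denominator exceeds $3.9\cdot0.24>\frac12$. So (9) equals the initial ratio vector $q$ at all program steps $n\ge5$.

Finally, (9) is Lipschitz on bounded sets, $\Delta=I+O(\delta)$, and $\Delta=I$ for $\theta^*$. This gives the bound for the nominal readout.

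(b) Each leading vector has the form $\gamma^i\kappa^jy_0(0)$ with integers $i,j$, and each $\ell(n)$ depends only on $r(0)$. For fixed $r(0)$, the equalities excluded in Lemma 3 can thus occur only if some entry of $y_0(0)$ belongs to a countable set. By Fubini's theorem they never occur for almost every $z_0\in U$. Fix such a $z_0$.

Consider one or more consecutive rounds, comprising $n$ program steps. Let $\varrho\in(\frac13,3)$ be the final leading amplitude divided by the initial one. List the cells starting from the leading one. By Lemmas 2 and 3, the Jacobian of these steps is
$$(\dot y,\dot y',\dot y'',\dot r)\longmapsto(\varrho\dot y,\ \kappa\varrho\dot y,\ \kappa^{-1}\varrho\dot y,\ \chi^n\dot r).$$
Its first $d+1$ singular values lie between positive constants. The others are at most $2^{-n}$.

Let $0=t_0<t_1<\cdots$ be the network times at which rounds begin. The gaps are at most $5p$. Since $A=0$, we have $J(T,t)=J(T,t)D_t$ for $T>t$, so the matrices in (4) can be composed. Hence
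$$\hat J_{ij}=D_{t_j}J(t_j,t_i),\qquad i<j,$$
is the Jacobian above, after a well-conditioned change of coordinates and padding with zeros. It obeys the same bounds up to constants.

For general $T>t$ we use $\sigma_l(XYZ)\le\|X\|\,\sigma_l(Y)\,\|Z\|$. Jacobians over at most $10p$ steps are uniformly bounded.

- *Upper bounds.* We may assume $T-t>10p$. Take the first $t_i\ge t$ and the last $t_j<T$. Then $J(T,t)=J(T,t_j)\,\hat J_{ij}\,J(t_i,t)$. This bounds $\sigma_1$ and gives $\sigma_{d+2}\le C\,2^{-(T-t)/p}$.
- *Lower bound.* Take the last $t_i\le t$ and the first $t_j\ge T$. Then $\hat J_{ij}=D_{t_j}J(t_j,T)\,J(T,t)\,J(t,t_i)$. This bounds $\sigma_{d+1}(J(T,t))$ from below.

To finish, take $d$ disjoint copies of the network built for $d=1$. The Jacobians are block diagonal, and each block has two persistent singular values. This gives the theorem with constants independent of $d$. $\square$

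**Remark.** If the first $j$ rounds take $n$ program steps, then $\gamma^n\kappa^j\in(\frac13,3)$. So rounds occur at the frequency $\log(1/\gamma)/\log\kappa$. Multiplying $W$ by $\lambda$ leaves $\kappa$ unchanged and multiplies $\gamma$ by $\lambda^p$. The frequency is therefore strictly monotone in the gain, and it is irrational for all but countably many gains. This is how the network avoids the obstruction in Theorem 1(a).

#### 6.1.5 Proof of Corollary 2.1

It suffices to treat $d=1$ and take disjoint copies. Start from the network $\theta^*$ of Theorem 2.

*Redundant paths.* Replace each nonzero weight $W^*_{ij}$ by $\lceil R^4/\delta_0\rceil$ parallel paths $j\to\text{relay}\to i$, with nominal weights 1 and $\delta_0W^*_{ij}/R^2$. Replace each nonzero bias $h_i^*$ by the same number of relays, each with bias 1 and outgoing weight $\delta_0h_i^*/R^2$.

After mistuning, each path supplies a fraction in $[\delta_0/R^4,\delta_0]$ of the original parameter. These fractions sum to at least 1. So some subset of the paths supplies a total fraction in $[1,1+\delta_0]$.

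*Selection.* Give each relay a pair of units with nominal updates
$$P'=1-2R^3\phi(\bar P),\qquad\bar P'=1-2R^3\phi(P).$$
Under any admissible errors, a member with value at least $1/R$ makes the other negative at the next step. A negative member makes the other equal to its bias, which is at least $1/R$. So the pair holds either of its two states of opposite signs forever.

Let $P$ inhibit the relay strongly. Initialize the pairs so that exactly the chosen relays are uninhibited.

*Timing.* Add one more such pair, started with both members positive. It is positive exactly at even times. Let it strongly inhibit all original units, which are then negative at odd times. Start all relays negative, and all positive members of pairs in $(1/R,R)$. These conditions, together with $z_0\in U$ for the original units, define an open set.

At even times the original units now follow (2) for some $\theta\in\mathcal B_{\delta_0}(\theta^*)$. Their values are bounded, so the inhibitory weights can be chosen in terms of $R$ alone. This gives (a), and exact storage with period $2p$.

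*Jacobians.* At even times, every positive new unit feeds only units that are negative at the next step. After time 0, such a unit equals its own bias. Hence, for $T>t$, the matrix $D_{2T}J(2T,2t)$ of the new network is the matrix $D_TJ(T,t)$ of $\theta$, padded with zeros. The factorization argument of sect. 6.1.4 now gives (b). $\square$

#### 6.1.6 Proof of Theorem 3

*The program.* Finite linear combinations of functions $\phi(\nu\cdot q+\beta)$ are uniformly dense in the continuous functions on a cube (Leshno et al., 1993). Choose
$$\tilde f(q)=\sum_j\psi_j\,\phi(\nu_j\cdot q+\beta_j),\qquad\psi_j\in\mathbb R^d,$$
within $\eta/2$ of $f$ on $[1,2]^d$.

For $y=(s,\bar y)\in\mathbb R\times\mathbb R^d$, put
$$\Phi(y)=\Big(s,\ \bar y+\varepsilon\sum_j\psi_j\,\phi(\nu_j\cdot\bar y+\beta_js)\Big).$$
This map is Lipschitz and positively homogeneous. On the ratios $q=\bar y/s$, $s>0$, it acts as $E(q)=q+\varepsilon\tilde f(q)$.

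Precede the memory program by two layers that add this increment to the values $a_{k,1},\dots,a_{k,d}$ of each cell. The edge carrying $a_{k,i}$ itself has label 1. The hidden nodes read $a_k$ and $r$. Every nonzero coefficient in the increment, including each entry of $\varepsilon\psi_j$, is a new symbol.

Lemma 1 gives networks $\theta^*(\varepsilon)$ with common wiring and constants. Define $U$ and $Q_\theta$ as at the start of sect. 6.1.4. In a mistuned network, each cell $y_k$ is replaced by
$$\Phi(y_k)+O(\varepsilon\delta)$$
before (3) is applied. The amplitudes and $r$ are untouched. Here and below, implied constants depend only on $d$ and $\tilde f$.

*One round.* We repeat the proof of Lemma 3, with $k=0$. The amplitudes evolve exactly as before, and so do the gates. The bounds on the other entries hold with fixed margins, so they persist for small $\varepsilon$. These entries stay above $0.1\cdot0.49^5-O(\varepsilon)>0$.

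Only the case distinction for cell 1 at $n\ge1$ changes. By induction, its own entry $x$ and the amplified entry $\tilde x$ of cell 0 now differ by $O(\varepsilon\delta)$.

- If both are below $\ell$, the result is $\gamma x$.
- Otherwise $\gamma^ns>1.1$, so gate 1 is open. The result is $\gamma[\min(x,\ell)+\max(\tilde x,\ell)-\ell]$, which lies between $\gamma x$ and $\gamma\tilde x$.

A round has at most five steps. Hence, up to errors $O(\varepsilon\delta)$,
$$y_0(n)=\gamma^n\Phi^n(y),\quad y_1(n)=\kappa\gamma^n\Phi^n(y)\quad(1\le n\le m),\qquad y_2(m)=\kappa^2\gamma^m\Phi^m(y).$$
These error bounds do not depend on the initial contents of cells 1 and 2, which are overwritten. In particular, they are the same in every round.

The final state lies in $V_1$ provided its leading ratio vector lies in $(1,2)^d$. For the first round this holds when $\varepsilon$ and $\delta$ are small, by the choice of $U$.

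*The readout.* Every later round begins, after relabelling, with
$$y_1(0)=\kappa y+O(\varepsilon\delta),\qquad y_2(0)=y/\kappa+O(\varepsilon\delta).$$
Whenever $s_0(n)>2$, gate 2 has been shut so far. In that case $y_2(n)=\gamma^n\Phi^n(y)/\kappa+O(\varepsilon\delta)$.

It follows that at step $n$ of this round, $0\le n\le m$, the readout (9) equals $E^n(q)+O(\varepsilon\delta)$, where $q$ is the ratio vector of $y$. So the rounds continue, and the states remain bounded, as long as the readouts lie in $[1.1,1.9]^d$. Consecutive readouts satisfy
$$q_{n+1}=q_n+\varepsilon\tilde f(q_n)+O(\varepsilon\delta).$$

Choose $\delta$, independently of $\varepsilon$, so that the last term is at most $\eta\varepsilon/2$. Together with $\|\tilde f-f\|_\infty\le\eta/2$, this gives the stated inequality.

Finally, $q_5$ differs from the initial ratio vector by $O(\varepsilon)$, and the initial ratio vectors cover $[1.1,1.9]^d$. Taking $\varepsilon_0$ small completes the proof. $\square$
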